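# How Far Is a Conditional Path from Optimal? Sharp Bounds at Every Rotation Angle Below π

Claude

*Autonomous unpublished manuscript*

## Abstract

Flow matching on Lie groups usually trains along a closed-form path in place of the minimising geodesic. A recent paper showed that group interpolation with increment $u$ misses that geodesic by $\frac{\tau(1-\tau)}2\Lambda(u)+O(\|u\|^3)$, where $\Lambda$ generates the geodesic equation. This is a statement about $u\to0$, while a uniform source produces rotations with median angle $132^\circ$. We remove the smallness assumption for every metric on $\mathrm{SE}(n)$ that measures the squared displacement of a rigid set of points. For every translation and every rotation angle $\theta<\pi$,

$$\frac{\theta-2\tanh(\theta/2)}{\theta^3}\,\|\Lambda(u)\|^2\;\le\;\|u\|^2-d(I,e^u)^2\;\le\;\frac{2\tan(\theta/2)-\theta}{\theta^3}\,\|\Lambda(u)\|^2 .$$

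The constants depend on neither the dimension nor the body, and both are best possible at each angle. On the same range we bound the remainder of the second-order formula by an explicit multiple of $\theta\|\Lambda(u)\|$. An algebraic test therefore decides global optimality of both group and factorized interpolation. The class of metrics is maximal on $\mathrm{SE}(3)$: under every other left-invariant metric, some screw motion of angle below $\pi$ is a geodesic but not a minimiser. For arbitrary metrics on general Lie groups we give a convergent recurrence for corrections of all orders, with a dimension-free radius.

## 1 Introduction

A flow matching model regresses on the velocity of a path from a source sample to a data sample. The path of least kinetic energy is a minimising geodesic (Chen & Lipman, 2024). On a Lie group, finding it is a boundary-value problem, and the exponential curve $g_0\exp(\tau u)$ is a common replacement (Sherry & Smets, 2025).

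The paper *When Is a Conditional Path Already Optimal?* (Anonymous, 2026), cited below as [A], measures the error of this replacement. Its Theorem 1 identifies the leading term $\frac{\tau(1-\tau)}{2}\Lambda(u)$. Its Proposition 4 decides when factorized interpolation solves the geodesic equation of a block metric, and its Proposition 7 supplies two corrections.

Three questions remain. First, the remainder $O(\|u\|^3)$ has no explicit constant or range, and five of the six configurations examined in [A] operate at median angles between $117^\circ$ and $133^\circ$. Second, a solution of the geodesic equation need not minimise, so the criterion does not by itself certify optimality at those angles. Third, the corrections stop after two levels. We answer all three (Table 1).

| | [A] | This paper |
|---|---|---|
| Range of the gap formula | $u\to0$ | $\theta<\pi$ and any translation for rigid-body metrics; explicit radius for all metrics |
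| Remainder | $O(\lVert u\rVert^3)$ | explicit, and proportional to $\lVert\Lambda(u)\rVert$ |
| Excess action | not estimated | bounded on both sides, with optimal constants |
| Criterion | stationarity, block metrics on $\mathrm{SE}(3)$ | global minimality, rigid-body metrics on $\mathrm{SE}(n)$, coupled ones included |
| Corrections | two levels | every level, with convergence |

*Table 1: What changes relative to [A].*

We contribute the following. **(i)** For rigid-body metrics we prove a finite-amplitude form of the gap theorem (Theorem 1) and show that its two action constants are optimal (Proposition 8). **(ii)** We deduce an exact criterion for global optimality (Corollary 5). **(iii)** We show that on $\mathrm{SE}(3)$ no other left-invariant metric admits such a theorem (Theorem 6). **(iv)** For arbitrary metrics we extend the gap formula to a convergent series with explicit error bounds (Theorem 7).

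## 2 Preliminaries

**Action and geodesics.** Let $G$ be a connected Lie group with a left-invariant metric, whose norm on the algebra $\mathfrak g$ is $\|\cdot\|$ and whose distance is $d$. A curve $g:[0,1]\to G$ has body velocity $\xi=g^{-1}\dot g$ and action $\mathcal A(g)=\int_0^1\|\xi\|^2d\tau$, twice the action used in [A]. The metric is complete, so any two points are joined by a minimiser $g_{\rm riem}$, of action $d(g_0,g_1)^2$. It has constant speed and solves the Euler–Poincaré equation (Marsden & Ratiu, 1999)

$$\dot\xi=\Lambda(\xi),\qquad \langle\Lambda(x),y\rangle=\langle x,[x,y]\rangle\quad\text{for all }y\in\mathfrak g. \tag{1}$$

We do not assume that the minimiser is unique. For $g_1=g_0e^u$, group interpolation is $g_{\rm geo}(\tau)=g_0e^{\tau u}$. Its deviation is $D_{\rm geo}=\log(g_{\rm riem}^{-1}g_{\rm geo})$. Integrals without limits run over $[0,1]$.

**Rigid-body metrics.** Represent $g=(R,p)\in\mathrm{SE}(n)$ and $\xi=(\omega,v)\in\mathfrak{se}(n)$ by the usual $(n+1)\times(n+1)$ matrices, with $\omega$ skew. The *angle* of $\xi$ is the operator norm of $\omega$. Given points $x_a\in\mathbb R^n$ and weights $w_a>0$, put

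$$\|\xi\|^2=\sum_a w_a|\omega x_a+v|^2=\operatorname{tr}(\omega S\omega^\top)+m\,|v+\omega c|^2. \tag{2}$$

Here $m=\sum w_a$, $c$ is the centroid, and $S=\sum w_a(x_a-c)(x_a-c)^\top$. Every triple with $m>0$ and $S\succeq0$ occurs: place symmetric pairs of points about $c$ along the eigenvectors of $S$. We call (2) a *rigid-body metric* when it is positive definite, that is, when $\operatorname{rank}S\ge n-1$.

The class contains the block-isotropic metrics and is closed under sums. It also contains the three-atom template metric of FrameFlow, which couples rotation and translation ([A], Appendix D.1). For $n=3$, the condition $S\succeq0$ says that the eigenvalues of $J=(\operatorname{tr}S)I-S$ satisfy the triangle inequalities.

**The ambient norm.** Let $\mathcal V$ be the space of $(n+1)\times(n+1)$ matrices with zero last row, written $X=(X_R,X_p)$. It contains all velocities and all differences of group elements. Extend (2) to the seminorm $\|X\|^2=\sum w_a|X_Rx_a+X_p|^2$. Then $\|g-h\|^2$ is the weighted squared displacement between two placements of the body, and $\mathcal A(g)=\int\|\dot g\|^2$.

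Left multiplication by $g$ or $\xi$ acts on $\mathcal V$ through $R$ or $\omega$. Hence, if $\xi$ has angle $\theta$,

$$\|gX\|=\|X\|,\qquad \langle\xi X,Y\rangle=-\langle X,\xi Y\rangle,\qquad\|\xi X\|\le\theta\|X\|. \tag{3}$$

Conjugation by a translation moves the body origin to $c$ and preserves exponential curves and angles. In the proofs of §3.1 we therefore take $c=0$, so that $\langle X,Y\rangle=\operatorname{tr}(X_RSY_R^\top)+mX_p\cdot Y_p$.

## 3 Method

### 3.1 The cost at finite amplitude

Define

$$k_-(\theta)=\frac{\theta-2\tanh(\theta/2)}{\theta^3},\qquad k_+(\theta)=\frac{2\tan(\theta/2)-\theta}{\theta^3},\qquad\sigma=1-\frac{\theta^2}{\pi^2},$$

with $k_\pm(0)=\frac1{12}$ by continuity.

**Theorem 1 (Optimality gap at every angle below π).** *Give $\mathrm{SE}(n)$ any rigid-body metric. Let $u\in\mathfrak{se}(n)$ have angle $\theta<\pi$, put $\delta=\|\Lambda(u)\|$, and let $g_{\rm riem}$ be any minimiser from $g_0$ to $g_1=g_0e^u$.*

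***(i)*** *The excess action satisfies*

$$\boxed{\,k_-(\theta)\,\delta^2\;\le\;\mathcal A(g_{\rm geo})-\mathcal A(g_{\rm riem})\;\le\;k_+(\theta)\,\delta^2.\,} \tag{4}$$

***(ii)*** *The mean displacement satisfies*

$$\tfrac12k_-(\theta)\,\delta\;\le\;\int\|g_{\rm geo}-g_{\rm riem}\|\,d\tau\;\le\;2k_+(\theta)\,\delta. \tag{5}$$

***(iii)*** *For every $\tau\in[0,1]$,*

$$\boxed{\,g_{\rm geo}(\tau)-g_{\rm riem}(\tau)=\frac{\tau(1-\tau)}2\,g_{\rm geo}(\tau)\Lambda(u)+Z(\tau),\qquad\|Z(\tau)\|\le\sqrt{\frac{\tau(1-\tau)}{15}}\;\frac{\theta\,\delta}{\sigma}.\,} \tag{6}$$

*The velocity of the remainder satisfies $\int\|\dot Z\|^2\le\theta^2\delta^2/(15\sigma^2)$.*

The theorem applies to every endpoint pair whose relative rotation does not have the eigenvalue $-1$. At the Haar median $\theta\approx2.31$, the constants in (4) are approximately $0.054$ and $0.180$.

To recover the formula of [A], multiply (6) by $g_{\rm geo}^{-1}$. The left side becomes $I-e^{-D_{\rm geo}}=D_{\rm geo}+O(\|D_{\rm geo}\|^2)$, and $\theta\delta=O(\|u\|^3)$ as $u\to0$.

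The proof treats rigidity as a constraint and bounds its Lagrange multiplier, following Brenier's (1989) treatment of the pressure in a fluid. For a rigid body, that multiplier is controlled by the angle alone.

**Lemma 2 (The multiplier).** *Let $c=0$ and let $\xi=(\omega,v)$ have angle $\theta$. Put $A=-\omega^2$, and use an eigenbasis of $S$ with eigenvalues $s_i$. Then $\Lambda(\xi)=(L,-\omega v)$, where $L_{ij}=\frac{s_j-s_i}{s_i+s_j}A_{ij}$ for $i\ne j$. Moreover, there is a symmetric matrix $\Pi(\xi)$ with*

$$0\preceq\Pi(\xi)\preceq\theta^2S,\qquad\langle\xi^2+\Lambda(\xi),Y\rangle=-\operatorname{tr}\big(\Pi(\xi)Y_R^\top\big)\quad\text{for all }Y\in\mathcal V. \tag{7}$$

*Proof.* For $y\in\mathfrak{se}(n)$, equations (1) and (3) give

$$\langle\Lambda(\xi),y\rangle=\langle\xi,\xi y\rangle-\langle\xi,y\xi\rangle=-\langle\xi^2,y\rangle .$$

So $\xi^2+\Lambda(\xi)$ is orthogonal to $\mathfrak{se}(n)$. Since $\xi^2=(-A,\omega v)$, this means that $\Lambda(\xi)=(L,-\omega v)$ with $\Pi=(A-L)S$ symmetric. The identity in (7) follows.

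Symmetry reads $(A_{ij}-L_{ij})s_j=(A_{ij}+L_{ij})s_i$, which gives $L_{ij}$. Then $\Pi_{ii}=s_iA_{ii}$, and $\Pi_{ij}=\frac{2s_is_j}{s_i+s_j}A_{ij}$ for $i\neq j$. Equivalently,

$$\Pi=2\int_0^\infty Se^{-tS}\,A\,e^{-tS}S\,dt .$$

As a linear function of $A$, the right side preserves the order $\preceq$ and sends $I$ to $S$. Since $0\preceq A\preceq\theta^2I$, the inequalities follow. □

Write $H_0^1$ for the absolutely continuous functions on $[0,1]$ that vanish at both ends and have square-integrable derivative.

**Lemma 3 (Two scalar problems).** *For $0\le\theta<\pi$,*

$$\min_{\varphi\in H^1_0}\int\big(\dot\varphi^2\mp\theta^2\varphi^2-2\varphi\big)=-k_\pm(\theta). \tag{8}$$

*Every $\varphi\in H_0^1$ satisfies*

$$\int(\dot\varphi^2-\theta^2\varphi^2)\ge\frac1{k_+}\Big(\int\varphi\Big)^2. \tag{9}$$

*Finally, $k_-\ge\frac1{12}-\frac{\theta^2}{120}$ and $k_+\le\frac1{12}+\frac{\theta^2}{120\sigma}$.*

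*Proof.* Both functionals are strictly convex, by the Poincaré inequality $\int\dot\varphi^2\ge\pi^2\int\varphi^2$. The minimiser solves $-\ddot\varphi\mp\theta^2\varphi=1$, and the minimum equals $-\int\varphi$. The two solutions are

$$\frac1{\theta^2}\left(\frac{\cos(\theta(\tau-\frac12))}{\cos(\theta/2)}-1\right),\qquad\frac1{\theta^2}\left(1-\frac{\cosh(\theta(\tau-\frac12))}{\cosh(\theta/2)}\right),$$

read as $\tau(1-\tau)/2$ when $\theta=0$. Their integrals are $k_+$ and $k_-$. Applying (8) to all multiples of $\varphi$ gives (9).

Minimising instead in the sine basis gives

$$k_\pm=\sum_{j\text{ odd}}\frac{8}{j^2\pi^2(j^2\pi^2\mp\theta^2)}=\frac1{12}\pm\theta^2\sum_{j\text{ odd}}\frac{8}{j^4\pi^4(j^2\pi^2\mp\theta^2)} .$$

The last two bounds follow from $j^2\pi^2-\theta^2\ge\sigma j^2\pi^2$ and $\sum_{j\text{ odd}}8/(j\pi)^6=1/120$. □

The next statement applies to any smooth conditional path, including algebra interpolation and corrected paths.

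**Proposition 4 (An exact quadratic form for the action).** *Let $g$ be a $C^2$ curve with body velocity $\xi$ and residual $r=\Lambda(\xi)-\dot\xi$. Suppose that, at all times, $\xi$ has angle at most $\theta<\pi$ and $\|r\|\le\delta$. For $\mathcal V$-valued $X\in H_0^1$, define*

$$\mathcal Q(X)=\int\Big(\|\dot X\|^2-\operatorname{tr}\big(X_R\,\Pi(\xi)X_R^\top\big)\Big),\qquad\mathcal F(X)=\mathcal Q(X)-2\int\langle gr,X\rangle .$$

*Every curve $h$ of finite action with the endpoints of $g$ satisfies*

$$\mathcal A(h)-\mathcal A(g)=\mathcal F(g-h). \tag{10}$$

*Every $X\in H_0^1$ satisfies*

$$\mathcal Q(X)\ge\sigma\int\|\dot X\|^2,\qquad\mathcal F(X)\ge\frac1{k_+}\Big(\int\|X\|\Big)^2-2\delta\int\|X\|\;\ge\;-k_+\delta^2. \tag{11}$$

*In particular, $\mathcal A(g)-\mathcal A(g_{\rm riem})\le k_+\delta^2$ and $\int\|g-g_{\rm riem}\|\le2k_+\delta$.*

*Proof.* Put $X=g-h$. Expanding the square and integrating by parts gives

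$$\mathcal A(h)-\mathcal A(g)=\int\big(\|\dot X\|^2+2\langle\ddot g,X\rangle\big),\qquad\ddot g=g\big(\xi^2+\Lambda(\xi)\big)-gr .$$

Let $K$ be the rotational part of $g^{-1}h$. Then $(g^{-1}X)_R=I-K$. Since $K$ is orthogonal, $X_R^\top X_R=2I-K-K^\top$. By (7) and the symmetry of $\Pi$,

$$2\langle g(\xi^2+\Lambda(\xi)),X\rangle=-2\operatorname{tr}\big(\Pi(I-K)^\top\big)=-\operatorname{tr}(X_R\Pi X_R^\top).$$

This proves (10).

For arbitrary $X\in H_0^1$, put $f=\|X\|$. Then $f\in H_0^1$, $|\dot f|\le\|\dot X\|$ almost everywhere, and $\operatorname{tr}(X_R\Pi X_R^\top)\le\theta^2f^2$ by (7). The Poincaré inequality gives the first bound in (11). Inequality (9) and $|\langle gr,X\rangle|\le\delta f$ give the second. The final claims follow from (10) and (11), since $\mathcal F(g-g_{\rm riem})\le0$. □

*Proof of Theorem 1.* Apply Proposition 4 to $g=g_{\rm geo}$, whose residual is $r=\Lambda(u)$. This gives the upper bounds in (4) and (5).

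*The lower bounds.* Let $U(t)$, $t\in\mathbb R$, be the geodesic with $U(0)=I$ and $U'(0)=-\Lambda(u)$. Denote its body velocity by $\zeta$ and its rotational part by $Q$. Then $\|U'\|=\delta$ and $U''=U(\zeta^2+\Lambda(\zeta))$.

Write $u=(\omega,v)$ and put $V(t)=\|uU(t)\|^2$. By (1) and (3),

$$V'(0)=-2\langle u,u\Lambda(u)\rangle=-2\langle u,[u,\Lambda(u)]\rangle=-2\delta^2.$$

By (3) and (7), now using $\Pi\succeq0$,

$$V''=2\|uU'\|^2+2\langle uU,uU''\rangle=2\|uU'\|^2-2\operatorname{tr}\big(\Pi(\zeta)\,Q^\top\omega^\top\omega Q\big)\le2\theta^2\delta^2 .$$

Hence $V(t)\le\|u\|^2-2\delta^2t+\theta^2\delta^2t^2$ for every real $t$.

For $\varphi\in H_0^1$, the curve $h(\tau)=g_{\rm geo}(\tau)U(\varphi(\tau))$ joins $g_0$ to $g_1$, and

$$\|\dot h\|^2=V(\varphi)+\delta^2\dot\varphi^2+2\dot\varphi\,\langle uU(\varphi),U'(\varphi)\rangle .$$

The last term is the time derivative of a function of $\varphi$, so it integrates to zero. Therefore

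$$\mathcal A(h)-\mathcal A(g_{\rm geo})\le\delta^2\int(\dot\varphi^2+\theta^2\varphi^2-2\varphi).$$

Minimising over $\varphi$ with (8) gives the lower bound in (4).

Now put $X=g_{\rm geo}-g_{\rm riem}$. Since $\mathcal Q(X)\ge0$, equation (10) gives

$$\mathcal A(g_{\rm geo})-\mathcal A(g_{\rm riem})\le2\delta\int\|X\|. \tag{12}$$

Together with (4), this gives the lower bound in (5).

*The remainder.* Let $q=\tau(1-\tau)/2$ and $X_*=q\,g_{\rm geo}\Lambda(u)$, so that $Z=X-X_*$. By (3),

$$\|\dot X_*\|^2=\dot q^2\delta^2+q^2\|u\Lambda(u)\|^2\le\delta^2(\dot q^2+\theta^2q^2).$$

Since $\Pi\succeq0$,

$$\mathcal F(X_*)\le\delta^2\int(\dot q^2+\theta^2q^2-2q)=-\Big(\frac1{12}-\frac{\theta^2}{120}\Big)\delta^2 .$$

The same upper bound holds for $\mathcal F(X)$, by (4) and Lemma 3. The parallelogram law, (11) and Lemma 3 then give

$$\mathcal Q(Z)=2\mathcal F(X)+2\mathcal F(X_*)-4\mathcal F\Big(\frac{X+X_*}2\Big)\le4\delta^2\Big(k_+-\frac1{12}+\frac{\theta^2}{120}\Big)\le\frac{\theta^2\delta^2}{15\sigma}.$$

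The first inequality of (11) turns this into the bound on $\int\|\dot Z\|^2$. Cauchy–Schwarz on $[0,\tau]$ and on $[\tau,1]$ gives $\|Z(\tau)\|^2\le\tau(1-\tau)\int\|\dot Z\|^2$, which proves (6). □

### 3.2 When a path is globally optimal

The factorized path is $g_{\rm fact}(\tau)=(R_0e^{\tau\omega},(1-\tau)p_0+\tau p_1)$. It depends on the choice of body origin, so $c$ is now arbitrary. By Lemma 2, in an eigenbasis of $S$,

$$\|\Lambda(\omega,v)\|^2=\sum_{i<j}\frac{(s_i-s_j)^2}{s_i+s_j}\,(\omega^2)_{ij}^2+m\,|\omega(v+\omega c)|^2. \tag{13}$$

**Corollary 5 (Global criterion).** *Take a rigid-body metric and $u=(\omega,v)$ of angle $\theta<\pi$. Theorem 1 holds with $g_{\rm fact}$ in place of $g_{\rm geo}$ and $\Lambda(\omega,0)$ in place of $\Lambda(u)$. Moreover:*

- *$g_{\rm geo}$ is a global minimiser if and only if $\omega^2S=S\omega^2$ and $\omega(v+\omega c)=0$.*
- *$g_{\rm fact}$ is a global minimiser if and only if $\omega^2S=S\omega^2$ and $\omega c=0$.*

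*In either case it is the only minimiser.*

*Proof.* By left invariance, take $g_0=I$. Let $T(\tau)$ be translation by $\tau p_1$, so that $g_{\rm fact}=Te^{\tau(\omega,0)}$. The map $h\mapsto Th$ is a bijection from curves joining $I$ to $(e^\omega,0)$ onto curves joining $I$ to $g_1$. It leaves differences of curves unchanged. It also adds the same constant, $m|p_1|^2+2m\,p_1\cdot(e^\omega c-c)$, to every action. So it carries minimisers to minimisers, and carries Theorem 1 for $(\omega,0)$ to the first claim.

The equivalences follow from (4) and (13), since $\ker\omega^2=\ker\omega$. Uniqueness follows from (5). □

For $n=3$ and $\omega\ne0$, the factorized path is thus optimal exactly when the rotation axis is a principal axis and the centroid offset $c$ lies along it. For $c=0$ this is the alignment condition of [A], which now certifies global minimality.

The restriction to rigid-body metrics is necessary. They form a 10-parameter family among the 21 parameters of a left-invariant metric on $\mathrm{SE}(3)$, and the criterion fails everywhere outside that family.

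**Theorem 6 (The class of metrics is maximal).** *For a left-invariant metric on $\mathrm{SE}(3)$, the following are equivalent.*

***(a)*** *It is a rigid-body metric.*

***(b)*** *For every $u$ of angle less than $\pi$ with $\Lambda(u)=0$, the curve $e^{\tau u}$, $\tau\in[0,1]$, is a minimiser.*

*Proof.* Theorem 1 shows that (a) implies (b). Assume (b), and identify $\mathfrak{so}(3)$ with $\mathbb R^3$. Completing the square, write

$$\|(\omega,v)\|^2=\omega^\top J\omega+(v+C\omega)^\top B(v+C\omega),\qquad J,B\succ0 .$$

*Translations determine $B$ and $C$.* Let $\beta$ be the largest eigenvalue of $B$, with unit eigenvector $e_*$. For $u=(0,\ell e_*)$ and $y=(y_R,y_p)$,

$$\langle u,[u,y]\rangle=-\beta\ell^2\,e_*\cdot(y_R\times e_*)=0.$$

By (b), the translation by $\ell e_*$ lies at distance $\sqrt\beta\,\ell$ from $I$, for every $\ell>0$.

Fix a unit vector $e$ and a real number $a$. The same translation can be reached in three stages. First rotate in place until the body axis $e$ points along $e_*$. Then follow the body velocity $(ae,e)$ for time $\ell$. Finally rotate in place to the original orientation. The first and last stages have length bounded independently of $\ell$. Dividing by $\ell$ and letting $\ell\to\infty$ gives

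$$\|(ae,e)\|^2\ge\beta .$$

At $a=0$ this says $B\succeq\beta I$, so $B=\beta I$. The left side is then $\beta+2a\beta\,e\cdot Ce+O(a^2)$, which forces $e\cdot Ce=0$ for all $e$. Hence $C$ is skew, and $C\omega=\omega\times c$ for some $c$. The metric now has the form (2), with $m=\beta$ and $S=\frac12(\operatorname{tr}J)I-J$.

*Rotations force $S\succeq0$.* Suppose that $S$ has a negative eigenvalue. Then the eigenvalues of $J$ can be labelled so that $J_3>J_1+J_2$. Use the corresponding eigenbasis, and move the origin to $c$. The increment $u=(\theta e_3,0)$ has $\Lambda(u)=0$.

Compare $e^{\tau u}$ with the curve of rotations $\exp(\tau\theta\hat e_3)\exp(\varphi(\tau)\hat e_2)$, where $\varphi=\varepsilon\sin\pi\tau$. Its body angular velocity is $(-\theta\sin\varphi,\dot\varphi,\theta\cos\varphi)$. Its action minus $\|u\|^2$ is therefore

$$\int\big(J_2\dot\varphi^2-\theta^2(J_3-J_1)\sin^2\varphi\big)=\frac{\varepsilon^2}2\big(\pi^2J_2-\theta^2(J_3-J_1)\big)+O(\varepsilon^4).$$

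This is negative when $\theta<\pi$ is close to $\pi$ and $\varepsilon$ is small, contradicting (b). □

For any other metric, then, the upper bound in (4) fails even if $k_+$ is replaced by an arbitrary finite function of $u$ and the metric.

### 3.3 Corrections of every order, for every metric

For general metrics the amplitude must be restricted, but the restriction can be made explicit. Return to a general group $G$. Write a curve as $g_{\rm geo}e^F$ and its body velocity as $u+\eta$. The formula for the derivative of the exponential (Iserles et al., 2000) gives

$$\eta=\frac{1-e^{-\mathrm{ad}_F}}{\mathrm{ad}_F}\big(\dot F+[u,F]\big).$$

Put $\psi(x)=\frac{x}{1-e^{-x}}-1=\frac x2+\frac{x^2}{12}-\cdots$. While $\|\mathrm{ad}_F\|<2\pi$, the geodesic boundary-value problem reads

$$\dot\eta=W,\quad\dot F=\eta-N,\quad F(0)=F(1)=0,\qquad W=\Lambda(u+\eta),\quad N=[u,F]-\psi(\mathrm{ad}_F)\eta. \tag{14}$$

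For given $W$ and $N$, the linear problem on the left has the unique solution $(F,\eta)=\mathcal T(W,N)$, where

$$\begin{aligned}\eta(\tau)&=\int_0^\tau sW\,ds-\int_\tau^1(1-s)W\,ds+\int_0^1N\,ds,\\ F(\tau)&=-(1-\tau)\int_0^\tau(sW+N)\,ds-\tau\int_\tau^1\big((1-s)W-N\big)\,ds .\end{aligned} \tag{15}$$

Substitute $F=\sum_{k\ge2}F_k$ and $\eta=\sum_{k\ge2}\eta_k$ into $W$ and $N$, giving $u$ degree one and $F_k,\eta_k$ degree $k$. The parts $W_k,N_k$ of degree $k$ involve only indices below $k$. We may therefore define

$$(F_k,\eta_k)=\mathcal T(W_k,N_k),\qquad k=2,3,\dots \tag{16}$$

Each step integrates polynomials in $\tau$. The first two terms are the corrections of [A]:

$$F_2=-\frac{\tau(1-\tau)}2\Lambda(u),\qquad F_3=\frac{\tau(1-\tau)(1-2\tau)}{12}\Big(D\Lambda(u)[\Lambda(u)]-[u,\Lambda(u)]\Big).$$

**Theorem 7 (The gap to all orders).** *Let $G$ be a connected Lie group whose centre contains no circle. Give it any left-invariant metric, and let $b>0$ satisfy $\|[x,y]\|\le b\|x\|\|y\|$. If $3b\|u\|\le1$, the minimiser from $g_0$ to $g_0e^u$ is unique, and $D_{\rm geo}=-\sum_{k\ge2}F_k$ with uniform convergence. For every $\ell\ge1$,*

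$$\boxed{\;\Big\|D_{\rm geo}(\tau)+\sum_{k=2}^{\ell+1}F_k(\tau)\Big\|\le\frac35\,\tau(1-\tau)\,\big(3b\|u\|\big)^{\ell}\,\|\Lambda(u)\|.\;} \tag{17}$$

The proof is in Appendix A. The condition on the centre holds for $\mathrm{SE}(n)$ and for every simply connected group, so it can always be met by passing to the universal cover. The case $\ell=1$ is Theorem 1 of [A], with an explicit range and a remainder that vanishes whenever $\Lambda(u)$ does.

## 4 Related Work

**Conditional paths.** Chen & Lipman (2024) develop flow matching on manifolds, and Sherry & Smets (2025) use exponential curves on Lie groups. The closest work is [A]. The leading term of the gap, the alignment condition and the terms $F_2,F_3$ are due to that paper. Duits, Bellaard & Tumpach (2025) study the norm of the logarithm as an approximation to the distance on $\mathrm{SE}(3)$ and its quotients. For rigid-body metrics, (4) bounds the error in the square of that approximation on both sides.

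**Conjugate points and minimality.** Le Brigant, Lichtenfelz & Preston (2024) bound the first conjugate time on compact groups in terms of the momentum and the extreme eigenvalues of the metric. Absence of conjugate points gives minimality among nearby curves, whereas Theorem 1 compares against all curves and also treats paths that are not geodesics. Podobryaev & Sachkov (2015) determine the cut locus of axisymmetric metrics on $\mathrm{SO}(3)$. Hajdú & Mestdag (2019) find the conjugate point at angle $\pi$ for the steady rotation of a flat body, $J_3=J_1+J_2$, which is the borderline case in Theorem 6. Izosimov (2012) describes the steady rotations in higher dimensions. In Corollary 5, the new content is minimality and the quantitative gap, since the stationarity condition is classical.

**Ambient methods.** Belta & Kumar (2002) induce the kinetic metric of $\mathrm{SE}(3)$ from a flat metric on affine maps, and obtain near-optimal motions by projection. Wensing, Kim & Slotine (2017) characterise physical inertias by a matrix inequality. Brenier (1989) proves least action for ideal fluids by combining a bound on the pressure Hessian with the Poincaré inequality. Brenier (2010) writes the rigid body with a symmetric multiplier in the role of the pressure. Proposition 4 adapts that method to paths with a nonzero residual. We add the two-sided control (7) of the multiplier, the geodesic deformation behind the lower bound, and the optimal constants.

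## 5 Extremal Bodies

**Proposition 8 (Both constants are optimal).** *Fix $\theta\in(0,\pi)$. Over rigid-body metrics on $\mathrm{SE}(3)$ and increments of angle $\theta$ with $\delta\ne0$, the ratio $(\|u\|^2-d(I,e^u)^2)/\delta^2$ has infimum $k_-(\theta)$ and supremum $k_+(\theta)$.*

*Proof.* Take $c=0$, $v=0$ and $S=\operatorname{diag}(1,\varepsilon,0)$. Minimisers have no translation, and their action is $\int(|\dot Re_1|^2+\varepsilon|\dot Re_2|^2)$. Let $\omega=\theta\hat a$ for a unit axis $a$, so that $\omega^2=\theta^2(aa^\top-I)$. In both examples we let $\varepsilon\to0$ first, and then $t\to0$.

*The supremum.* Let $a=\sin t\,e_1+\cos t\,e_3$. Then $\|u\|^2=\theta^2\cos^2t+\varepsilon\theta^2$, and $\delta^2=\theta^4\sin^2t\cos^2t$ by (13). The angle $\alpha$ between $e_1$ and $e^\omega e_1$ satisfies $\sin(\alpha/2)=\cos t\,\sin(\theta/2)$. Hence

$$\alpha=\theta-t^2\tan(\theta/2)+O(t^4).$$

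Take the uniform rotation that carries $e_1$ along this great-circle arc. Multiply it on the right by a uniform rotation about $e_1$, chosen so that the product ends at $e^\omega$. This curve has action $\alpha^2+O(\varepsilon)$. The lower limit of the ratio is therefore at least

$$\frac{\theta^2\cos^2t-\alpha^2}{\theta^4\sin^2t\cos^2t}=k_+(\theta)+O(t^2).$$

*The infimum.* Let $a=\cos t\,e_2+\sin t\,e_3$. Now $\|u\|^2=\theta^2+\varepsilon\theta^2\sin^2t$ and $\delta^2=\varepsilon\theta^4\sin^2t\cos^2t$. Let $R_\varepsilon$ be a minimiser. Its first column joins two points at spherical distance $\theta$, and its action is at most $\|u\|^2$. Thus

$$\theta^2\le\int|\dot R_\varepsilon e_1|^2\le\theta^2+O(\varepsilon),\qquad\int|\dot R_\varepsilon e_2|^2\le\frac{d(I,e^u)^2-\theta^2}{\varepsilon}\le\theta^2\sin^2t .$$

The third column is the cross product of the first two, so $R_\varepsilon$ is bounded in $H^1$. Along a subsequence it converges, uniformly and weakly in $H^1$, to a curve $R$. The first column of $R$ has action at most $\theta^2$. Since $\theta<\pi$, that column is the unique minimising arc $e^{\tau\omega}e_1$.

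Consequently $e^{-\tau\omega}Re_2=\cos\varphi\,a+\sin\varphi\,a'$, where $a'=\sin t\,e_2-\cos t\,e_3$ and $\varphi(0)=t$. Differentiating gives $|\dot Re_2|^2=\dot\varphi^2+\theta^2\sin^2\varphi$. In particular $\int\dot\varphi^2\le\theta^2t^2$, so $|\varphi-t|\le\theta t$. For small $t$ this forces $\varphi(1)=t$ and $\sin^2\varphi=\varphi^2(1+O(t^2))$.

With both end values equal to $t$, the minimum of $\int(\dot\varphi^2+\theta^2\varphi^2)$ is $2\theta\tanh(\theta/2)\,t^2$. By weak lower semicontinuity, the upper limit of the ratio along the subsequence is at most

$$\frac{\theta^2\sin^2t-2\theta\tanh(\theta/2)\,t^2\,(1+O(t^2))}{\theta^4\sin^2t\cos^2t}=k_-(\theta)+O(t^2).$$

Together with (4), the two examples prove the claim. □

In the first example, (12) gives a mean displacement of at least $(\frac12k_+-o(1))\delta$. The leading term of (6) has mean norm only $\delta/12$, and $k_+$ grows like $(\pi-\theta)^{-1}$. So the factor $1/\sigma$ in (6) also has the correct order as $\theta\to\pi$.

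## 6 Conclusion

Under a rigid-body metric, $\|\Lambda(u)\|$ determines the excess action and the mean displacement of group interpolation, up to factors that depend only on the rotation angle. This holds for every angle below $\pi$, and it makes stationarity equivalent to global optimality. On $\mathrm{SE}(3)$ that equivalence characterises rigid-body metrics. For other metrics, the second-order formula is the first term of a series that converges on an explicit ball. We do not claim that the numerical factors in (5), (6) and (17) are optimal. The results concern conditional paths and make no prediction about the error of a trained model.

## Appendix A: Proof of Theorem 7

Multiplying the norm by $b$ changes neither $\Lambda$ nor the minimisers, so assume $b=1$. Then $\Lambda(x)=\mathrm{ad}_x^\top x$ comes from a bilinear map of norm at most one. In particular, $\delta=\|\Lambda(u)\|\le\|u\|^2\le\frac19$.

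**Two estimates.** Let $\|\cdot\|_\infty$ be the supremum norm, and put $\|F\|_*=\sup_{0<\tau<1}\|F(\tau)\|/(\tau(1-\tau))$. If $(F,\eta)=\mathcal T(W,N)$, then

$$\max(\|F\|_*,\|\eta\|_\infty)\le\tfrac12\|W\|_\infty+\tfrac13\|N\|_*. \tag{18}$$

To see this, use (15). For $\eta$, the coefficients of $\|W\|_\infty$ and $\|N\|_*$ are $\frac{\tau^2+(1-\tau)^2}2\le\frac12$ and $\frac16$. For $F/(\tau(1-\tau))$, they are $\frac12$ and $\frac12-\frac{\tau^2+(1-\tau)^2}3\le\frac13$.

Replacing the Taylor coefficients of $\psi$ by their absolute values gives $\Psi(x)=1+\frac x2-\frac x2\cot\frac x2$. Since $\Psi'(\frac12)<0.59$,

$$\Psi'(x)\le\tfrac35,\qquad\Psi(x)\le\tfrac35x\qquad\text{for }0\le x\le\tfrac12. \tag{19}$$

**The series converges.** Suppose first that $\|u\|=\frac13$. Put $a_k=\max(\|F_k\|_*,\|\eta_k\|_\infty)$ and $z_K=\sum_{k=2}^Ka_k$, so that $z_2=\delta/2$. We show by induction that $z_K\le\frac{11}{10}\delta$.

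Assume the bound for $K$. Using $\|F_k\|_\infty\le a_k/4$ and (19),

$$\sum_{k\le K+1}\|W_k\|_\infty\le\delta+\tfrac23z_K+z_K^2,\qquad\sum_{k\le K+1}\|N_k\|_*\le\tfrac13z_K+4\Psi(z_K/4)\,z_K\le\tfrac13z_K+\tfrac35z_K^2 .$$

By (18) and $z_K\le\frac{11}{90}$,

$$z_{K+1}\le\tfrac12\delta+\big(\tfrac49+\tfrac7{10}z_K\big)z_K\le\tfrac12\delta+\tfrac{53}{100}\cdot\tfrac{11}{10}\delta\le\tfrac{11}{10}\delta .$$

This completes the induction, and it follows that $\sum_{k\ge3}a_k\le\frac35\delta$.

For general $u$, write $u=\lambda u_0$ with $\|u_0\|=\frac13$ and $\lambda=3\|u\|\le1$. Homogeneity gives $a_k(u)=\lambda^ka_k(u_0)$ and $\delta(u)=\lambda^2\delta(u_0)$. Hence

$$\sum_{k\ge\ell+2}a_k\le\tfrac35\lambda^\ell\delta\qquad(\ell\ge1). \tag{20}$$

All the series converge absolutely. Their sums $(F,\eta)$ therefore solve (14), and they satisfy $\|F\|_*,\|\eta\|_\infty\le\frac{11}{90}<\frac18$.

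It remains to show that every global minimiser is this solution.

**Every minimiser lies in one logarithm chart.** We first check that $\exp$ is a diffeomorphism on the open unit ball. The operator $(e^{\mathrm{ad}_x}-1)/\mathrm{ad}_x$ is invertible for $\|x\|<2\pi$, so $\exp$ is a local diffeomorphism there.

Suppose that $e^x=e^y$ with $\|x\|,\|y\|<1$. Then $e^{\mathrm{ad}_x}y=y$, so $[x,y]=0$ and $e^{x-y}$ is the identity. The same invertibility, applied to $x-y$, gives $\mathrm{ad}_{x-y}=0$. If $x\ne y$, then $x-y$ generates a central circle, which is excluded.

Next take a curve from the identity with length at most $\frac13$ and body velocity $\xi$. Its logarithm $Y$ solves $\dot Y=\xi+\psi(\mathrm{ad}_Y)\xi$. While $\|Y\|\le\frac12$, equation (19) gives $\|\dot Y\|\le\frac{13}{10}\|\xi\|$. Since $\frac{13}{30}<\frac12$, the logarithm never leaves that ball.

Let $g_{\rm riem}$ be any minimiser. Both $g_{\rm riem}$ and $g_{\rm geo}$ have speed at most $\|u\|$, and they share their endpoints. Thus

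$$d\big(g_{\rm geo}(\tau),g_{\rm riem}(\tau)\big)\le2\min(\tau,1-\tau)\|u\|\le\tfrac13 .$$

It follows that $g_{\rm riem}=g_{\rm geo}e^{\tilde F}$ for a smooth $\tilde F$ that vanishes at both ends and has $\|\tilde F\|_\infty\le\frac12$. Write its body velocity as $u+\tilde\eta$. Then $(\tilde F,\tilde\eta)$ solves (14), with $\|u+\tilde\eta\|\le\frac13$ and $\|\tilde\eta\|\le\frac23$.

**The two solutions agree.** Let $\rho=\max(\|\tilde F-F\|_*,\|\tilde\eta-\eta\|_\infty)$, which is finite. Let $\tilde W,\tilde N$ be the terms in (14) for the minimiser. Bilinearity gives

$$\|\tilde W-W\|_\infty\le\big(\tfrac13+\tfrac13+\tfrac18\big)\rho\le\rho .$$

Also,

$$\tilde N-N=[u,\tilde F-F]-\psi(\mathrm{ad}_F)(\tilde\eta-\eta)-\big(\psi(\mathrm{ad}_{\tilde F})-\psi(\mathrm{ad}_F)\big)\tilde\eta .$$

By (19),

$$\|\tilde N-N\|_*\le\big(\tfrac13+\tfrac35\cdot\tfrac18+\tfrac35\cdot\tfrac23\big)\rho\le\rho .$$

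Now (18) gives $\rho\le\frac56\rho$, so $\rho=0$. The minimiser is therefore unique and $D_{\rm geo}=-F$. Inequality (17) follows from (20) after undoing the rescaling. □
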